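\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Db}{\mathcal{D}_b}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\OPTAUC}{\mathsf{OpenworldAUC}}

\title{Matching and Chaining: Towards a Short Proof of the\\ OpenworldAUC Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated Mixture-of-Prompts (GMoP) optimizes $\OPTAUC$ through a pairwise loss averaged over $K$ random partitions of $N$ training points. Its generalization theorem, due to Hua et al., has to cope with pairs that share points (\textbf{P1}), partitions that share a dataset (\textbf{P2}), and a supremum over hypotheses (\textbf{P3}). The original proof has ten key lemmas and runs three covering arguments. We give a proof with \textbf{two short lemmas}, whose only imported concentration result is Hoeffding's lemma. The first settles (P1) and (P2) by convexity, and the second settles (P3) for every stochastic term. We obtain both forms of the theorem: the rate $O(K^{-1/2}+N^{-1/2})$ without logarithms, and the explicit inequality with its stated constants. The argument also covers unbalanced partitions and accounts for a cross-entropy term that the original derivation drops.
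\end{abstract}

\section{Introduction}

Open-world Prompt Tuning \citep{zhou} asks a vision-language model to decide whether an input comes from a base class or a new class, and then to classify it. \citet{hua} measure both stages with the $\OPTAUC$ metric and optimize a surrogate of it with GMoP. New classes are absent during training, so GMoP simulates them by splitting the base classes in $K$ ways. The main theorem of that paper (Thm.~5.2, stated formally in its App.~B.4) bounds the population risk by the resulting training objective.

A proof of this theorem has three things to handle. \textbf{(P1)} The ranking loss sums over pairs with common points. \textbf{(P2)} All $K$ partitions reuse one dataset. \textbf{(P3)} The bound must hold for all detectors and classifiers together. The original proof treats the classification error, the partition error and the ranking error one after another, with a separate covering argument for each. This leads us to ask: \textit{Can one argument serve all three errors?}

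It can. The ranking loss is an average over \textbf{matchings} of base points to new points, and the pairs in a matching are independent. Averaging preserves a bound on exponential moments, whatever the dependence between the averaged terms. Thus neither (P1) nor (P2) requires a new concentration inequality. Moreover, each error is \textbf{linear in the loss function}, so one telescoping sum gives (P3) for all of them. Both devices are classical: matching is due to \citet{hoeffding}, and chaining to Kolmogorov and \citet{dudley}. Tab.~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \citet{hua} & This paper\\
\midrule
Key lemmas & 10 & 2\\
Covering arguments & 3 & 1\\
Bounded-difference verifications & 2 & 0\\
Imported concentration results & Hoeffding, McDiarmid & Hoeffding\\
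Logarithms in the resulting rate & yes & no\\
\bottomrule
\end{tabular}
\end{table}

In summary, we provide:
\begin{itemize}
\item \textbf{A short proof.} App.~\ref{app:proof} contains the whole argument, including the matching and chaining steps.
\item \textbf{The full statement.} We recover both forms of the theorem with explicit failure probabilities and with no balance assumption on the partitions.
\end{itemize}

\section{Problem Formulation}
\label{sec:setup}

Write $z=(x,y)$ for a labeled input and $Pf=\int f\,dP$. There are $C$ classes, of which $C_b$ form the base label space $\mathcal{Y}_b$. The training set consists of $N=N_b$ i.i.d.\ points from $\Db$, with empirical distribution $\hat{\mathcal{D}}_b$.

\textbf{Hypotheses and Losses.} A hypothesis $\theta=(r,\bs_b)\in\mathcal{H}_r\times\mathcal{H}_g$ consists of a detector $r:\mathcal{X}\to[0,1]$ and base logits $\bs_b:\mathcal{X}\to\mathbb{R}^{C_b}$. The zero-shot logits $\bs_n$ are fixed. With $\sigma$ the sigmoid, the cross-entropy loss and the gated ranking loss are
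\begin{align*}
c_\theta(z)&=\log\sum\nolimits_{j}e^{\bs_b^{j}(x)}-\bs_b^{y}(x),\\
f_\theta(z,z')&=\sigma(\bs_b^{y}(x))\cdot\big(1-r(x)+r(x')\big)^2\cdot\sigma(\bs_n^{y'}(x')).
\end{align*}

\begin{assu}[\citealp{hua}]\label{assu}
The cross-entropy, the squared loss and the two gates are bounded by positive constants $\ell_{c,\infty}$, $\ell_\infty$ and $v_\infty$, respectively. Hence
\[
0\le c_\theta\le M:=\ell_{c,\infty},\qquad 0\le f_\theta\le B:=v_\infty^2\ell_\infty .
\]
There are $R,d>0$ such that, for $0<\epsilon\le R$, each of $\mathcal{H}_r$ and $\mathcal{H}_g$ is covered by at most $(3R/\epsilon)^d$ balls of radius $\epsilon$ in the supremum norm over inputs and channels.
\end{assu}

\textbf{Partitions.} Partitions are indexed by points $\pi$ of a simplex, which carries a reference measure $\nu$ of mass $1/C!$. Real and pseudo partitions have densities $\cE$ and $\cE'$ with respect to $\nu$. Each $\pi$ specifies the law $P_\pi$ of a (base, new) pair.

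A pseudo partition splits $\mathcal{Y}_b$ into two \emph{sides}, and $P_\pi$ is the product of the two corresponding conditional laws of $\Db$. For these laws to exist, each side must have positive probability. There are finitely many possible sides, so their smallest probability $p$ is positive.

The pseudo partitions $\pi_1,\dots,\pi_K$ are drawn i.i.d.\ from $\cE'$, independently of the data. Let $\hat P_k$ be the uniform distribution on the (base, new) pairs of training points under $\pi_k$, and let $n_k$ be the smaller of the two sample sizes.

\textbf{Risks.} Let $\Delta_h=\E_{\mathcal{D}_n}[\ell_{ce}(\bs_n(x),y)]$ be the zero-shot risk on the new domain. The population risk and the training objective are
\[
\mathcal{R}(\theta)=\Db c_\theta+\E_{\pi\sim\cE}P_\pi f_\theta+\Delta_h,
\qquad
\hat{\mathcal{R}}'(\theta)=\hat{\mathcal{D}}_b c_\theta+\frac1K\sum_{k=1}^K\hat P_kf_\theta .
\]
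The quantity to bound is the worst-case gap with its two deterministic terms removed:
\[
\Delta:=\sup_\theta\big[\mathcal{R}(\theta)-\hat{\mathcal{R}}'(\theta)\big]-\Delta_h-\frac{B\,\|\cE-\cE'\|_\infty}{C!}.
\]
If some $n_k=0$, the objective is undefined and we set $\Delta=+\infty$.

\textbf{Remark.} These are the conventions used in App.~B of \citet{hua}, where our $R$ is written $r$. In particular, that appendix treats the partitions as independent, and it treats the ensemble of sub-detectors as one function that enters every term. The mass $1/C!$ is also its normalization. For a reference measure of mass $V$, replace $1/C!$ by $V$ throughout. For example, Lebesgue measure in $C-1$ free coordinates has $V=1/(C-1)!$.

\section{The Existing Proof and Its Limitations}
\label{sec:existing}

\subsection{Two Forms of the Theorem}

Put $\tau_m:=\sqrt{2d\log(3Rm)/m}$, with $3Rm\ge1$ understood whenever $\tau_m$ appears. In our notation, the main text and the appendix of \citet{hua} assert, respectively, that with high probability
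\begin{align}
\Delta&\le\mathbb{C}\cdot O\big(K^{-1/2}+N^{-1/2}\big),\label{eq:rate}\\
\Delta&\le B\tau_K+2B\tau_N.\label{eq:explicit}
\end{align}
Here $\mathbb{C}$ measures the complexity of the hypothesis space. The main text also absorbs the factor $B$ of the shift term into its asymptotic notation. The original proof aims at \eqref{eq:explicit}, which gives \eqref{eq:rate} up to logarithms.

\subsection{Two Gaps in the Derivation}

First, the original proof bounds the cross-entropy error by $M\tau_N$, but this term is missing from \eqref{eq:explicit}. Second, for sides with $a$ and $b$ points, it uses $1/a+1/b\le4/(a+b)$, which holds only when $a=b$. We will prove \eqref{eq:explicit} as stated nevertheless. Its failure probability must then depend on $M$ and $p$, as the next proposition shows (see App.~\ref{app:prop}).

\begin{proposition}\label{prop:need}
Let $d=R=1$ and $K=N\to\infty$. The failure probability of \eqref{eq:explicit} can stay bounded away from zero if either $M$ or $p$ is allowed to vary with $N$.
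\end{proposition}

\section{Generalization Bound}
\label{sec:bound}

We derive both forms from one tail bound, proved in App.~\ref{app:proof}. Define
\[
\Lambda:=\frac{540R}{\min\{M,B,R\}},\qquad
q(m,t):=2\Lambda^{2d}e^{-mt^2/2}\,\mathbf{1}[t<1],\qquad
\eta:=\min\{2K,2^{C_b}\}\,e^{-p^2N/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assu}, for every integer $n\ge1$ and all $t_1,t_2,t_3\ge0$,
\[
\Prob\Big[\Delta>Mt_1+Bt_2+Bt_3\ \text{ and }\ \min_k n_k\ge n\Big]\le q(N,t_1)+q(K,t_2)+q(n,t_3).
\]
Moreover, $\Prob[\min_kn_k<n]\le\eta$ for $n=\lceil pN/2\rceil$.
\end{theorem}

At $t=\tau_m$, the exponential in $q$ equals $(3Rm)^{-d}$, and the indicator vanishes unless $m>2d\log(3Rm)$. With $\Gamma:=\Lambda^2/(3R)$, this gives
\begin{equation}\label{eq:qm}
q_m:=q(m,\tau_m)\le2\left(\frac{\Gamma}{\max\{m,\,2d\log(3Rm)\}}\right)^{d}.
\end{equation}

\begin{corollary}[The theorem of \citealp{hua}]\label{cor}
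Under Assumption~\ref{assu}, the following hold.
\begin{enumerate}
\item[(a)] For $\delta\in(0,1)$, with probability at least $1-\delta-\eta$,
\[
\Delta\le\sqrt{4d\log\Lambda+2\log(6/\delta)}\,\left(\frac{B}{\sqrt K}+\frac{M+B\sqrt{2/p}}{\sqrt N}\right).
\]
\item[(b)] Let $\alpha=\min\{p/2,\,B^2/M^2\}$. Inequality \eqref{eq:explicit} fails with probability at most
\[
q_K+4\Lambda^{2d}(3RN)^{-\alpha d}+\eta .
\]
\item[(c)] The probability that $\min_kn_k\ge N/4$ and $\Delta>M\tau_N+B\tau_K+2B\tau_N$ is at most $q_K+2q_N$.
\end{enumerate}
\end{corollary}

\textbf{Theoretical insights.} \textbf{(a) The rate.} This is \eqref{eq:rate}, with no logarithm in $K$ or $N$. \textbf{(b) The constants.} This is \eqref{eq:explicit} unchanged. Its failure probability tends to zero as $K,N\to\infty$, at any relative speed. \textbf{(c) The confidence.} The original lemmas give failure probabilities of the forms $2(\Gamma'/(2d\log 3Rm))^d$ and $2(\Gamma'/\sqrt{2dm\log 3Rm})^d$, with constants $\Gamma'$. They apply to balanced partitions with the term $M\tau_N$ retained. By \eqref{eq:qm}, our bound in that case is at least as good as either form, up to the value of the constant.

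\section{Related Work}

\subsection{Generalization for Ranking}

\citet[Sec.~5]{hoeffding} bounds U-statistics, including two-sample ones, by writing them as averages of independent sums. A recent exposition is \citet[Thm.~5.2]{pitcan}, and \citet{janson} extends the method to dependency graphs. Lem.~\ref{lem:match} is Hoeffding's argument with one more average, taken over partitions. Conditioning on the labels is standard in the study of AUC \citep{agarwal}.

\citet{clv} combine Hoeffding's reduction with symmetrization and bounded differences to obtain uniform ranking bounds. \citet{mauc} apply chaining to a Rademacher complexity for multiclass AUC. Lem.~\ref{lem:chain} is the usual chaining argument \citep{dudley} with explicit constants. Because the covers here are in the supremum norm, we can apply it directly to the errors and omit both symmetrization and bounded differences.

\subsection{Hierarchical Sampling}

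Bounds with one term for sampled tasks and another for sampled data go back to \citet{baxter}. \citet{dirmixe} give such a bound for sampled label distributions, with a term for meta-distribution shift. We take our error decomposition and the estimate of the shift term from \citet{hua}, who draw on that work. We know of no earlier proof of their theorem other than their own.

\section{Conclusion}

The three stochastic errors in the GMoP objective are linear functionals with the same kind of exponential-moment bound. Once convexity establishes this, one chaining lemma controls them all and yields both forms of the $\OPTAUC$ generalization theorem.

\section*{Impact Statement}

This work is theoretical. It makes explicit how an existing guarantee depends on rare classes, which matters when that guarantee is applied to imbalanced data.

\appendix

\section{Proof for the Generalization Bound}
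\label{app:proof}

\subsection{Proof Outline}

Fix $n\ge1$, and redefine $\hat P_k:=P_{\pi_k}$ whenever $n_k<n$. This changes nothing on the event $\min_kn_k\ge n$. Set
\[
W_1=\Db-\hat{\mathcal{D}}_b,\qquad
W_2=\E_{\pi\sim\cE'}P_\pi-\frac1K\sum_{k=1}^KP_{\pi_k},\qquad
W_3=\frac1K\sum_{k=1}^K\big(P_{\pi_k}-\hat P_k\big).
\]
The definitions of the two risks give the identity
\begin{equation}\label{eq:split}
\mathcal{R}(\theta)-\hat{\mathcal{R}}'(\theta)-\Delta_h
=\int (P_\pi f_\theta)\,(\cE-\cE')(\pi)\,d\nu(\pi)+W_1c_\theta+W_2f_\theta+W_3f_\theta .
\end{equation}
Lem.~\ref{lem:match} controls each $W_i$ at a fixed function, and Lem.~\ref{lem:chain} makes that control uniform.

\subsection{Preliminary Lemma}

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeff}
If $\bar X$ is the mean of $m$ independent $[0,1]$-valued random variables, then $\E e^{\lambda(\E\bar X-\bar X)}\le e^{\lambda^2/(8m)}$ for all $\lambda\ge0$.
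\end{lemma}

\begin{defi}
A random difference $W$ of two probability measures has \emph{order $m$} if $\E e^{\lambda Wf}\le e^{\lambda^2/(8m)}$ for all $\lambda\ge0$ and every fixed measurable $f$ with values in $[0,1]$.
\end{defi}

Such a $W$ is linear and vanishes on constants. For $a>0$ and $t\ge0$, apply the definition to $\frac12+f/a$ and use Markov's inequality with $\lambda=4mt$. This gives
\begin{equation}\label{eq:tail}
\Prob[Wf>at]\le e^{-2mt^2}\qquad\text{whenever }\|f\|_\infty\le a/2 .
\end{equation}

\subsection{Key Lemmas}

\begin{lemma}[Matching]\label{lem:match}
$W_1$, $W_2$ and $W_3$ have orders $N$, $K$ and $n$, respectively.
\end{lemma}

\begin{proof}
Fix $f$ with values in $[0,1]$. For $W_1$ and $W_2$, apply Lem.~\ref{lem:hoeff} to the variables $f(z_i)$ and $P_{\pi_k}f$, respectively.

For $W_3$, fix $k$ and condition on $\pi_k$ and on the side of each training point. The points remain independent, and each follows $\Db$ conditioned on its side. Suppose $n_k\ge n$, and call a set of $n$ disjoint (base, new) index pairs a \emph{matching}. The pairs of points in a matching are i.i.d.\ with law $P_{\pi_k}$. Every index pair lies in equally many matchings, so $\hat P_kf$ is the average, over all matchings, of the mean of $f$ along the matching. Convexity of the exponential and Lem.~\ref{lem:hoeff} give, conditionally,
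\[
\E\, e^{\lambda(P_{\pi_k}-\hat P_k)f}\le e^{\lambda^2/(8n)} .
\]
This also holds if $n_k<n$, since the exponent on the left is then zero. It therefore holds unconditionally for each $k$. By convexity again,
\[
\E\, e^{\lambda W_3f}\le\frac1K\sum_{k=1}^K\E\, e^{\lambda(P_{\pi_k}-\hat P_k)f}\le e^{\lambda^2/(8n)}.\qedhere
\]
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $W$ have order $m$, let $\mathcal{F}$ be a class of $[0,1]$-valued functions, and let $Q\ge1$. Suppose that for each $j\ge1$ there is a set $T_j$ of at most $Q^j$ functions such that every $f\in\mathcal{F}$ has some $f_j\in T_j$ with $\|f-f_j\|_\infty\le5^{-j}/2$. Then, for $t\ge0$,
\[
\Prob\Big[\sup_{f\in\mathcal{F}}Wf>t\Big]\le2Qe^{-mt^2/2}\,\mathbf{1}[t<1].
\]
\end{lemma}

\begin{proof}
Since $Wf\le1$ on $\mathcal{F}$, we may assume $t<1$. We may also assume $u:=Qe^{-mt^2/2}\le\frac12$. Put $f_0\equiv\frac12$. As $f$ ranges over $\mathcal{F}$, there are at most $Q^{2j-1}\le Q^{j^2}$ distinct increments $f_j-f_{j-1}$, each of norm at most $3\cdot5^{-j}$. By \eqref{eq:tail}, with $a=6\cdot5^{-j}$ and $jt/2$ in place of $t$, each increment satisfies
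\[
W(f_j-f_{j-1})\le3j\,5^{-j}\,t
\]
except with probability $e^{-mj^2t^2/2}$. Hence all increments at all levels do so, except with probability $\sum_{j\ge1}u^{j^2}\le2u$. Since $Wf_0=0$ and $f_j\to f$ uniformly, every $f\in\mathcal{F}$ then satisfies
\[
Wf=\sum_{j\ge1}W(f_j-f_{j-1})\le3t\sum_{j\ge1}j\,5^{-j}=\frac{15}{16}\,t\le t.\qedhere
\]
\end{proof}

\subsection{Formal Proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Log-sum-exp is $1$-Lipschitz in the supremum norm. The sigmoid is $\frac14$-Lipschitz and at most $1$. On $[-1,1]$, the function $(1-s)^2$ is $4$-Lipschitz and at most $4$. So, if both components of $\theta$ and $\theta'$ are within distance $\gamma$,
\[
\|c_\theta-c_{\theta'}\|_\infty\le2\gamma,\qquad
\|f_\theta-f_{\theta'}\|_\infty\le4\cdot\tfrac{\gamma}{4}+4\cdot2\gamma=9\gamma .
\]
Cover $\mathcal{H}_r$ and $\mathcal{H}_g$ at radius $\epsilon_j=5^{-j}\min\{M,B,R\}/36$, and choose one hypothesis from each product of two balls that contains one. We choose at most
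\[
(3R/\epsilon_j)^{2d}=(5^{j-1}\Lambda)^{2d}\le\Lambda^{2dj}
\]
hypotheses, and every $\theta$ is within $\gamma=2\epsilon_j$ of one of them. Thus both $\{c_\theta/M\}$ and $\{f_\theta/B\}$ meet the condition of Lem.~\ref{lem:chain} with $Q=\Lambda^{2d}$. By Lem.~\ref{lem:match} and Lem.~\ref{lem:chain}, except with probability $q(N,t_1)+q(K,t_2)+q(n,t_3)$,
\[
W_1c_\theta+W_2f_\theta+W_3f_\theta\le Mt_1+Bt_2+Bt_3\qquad\text{for all }\theta .
\]
The integral in \eqref{eq:split} is at most $B\|\cE-\cE'\|_\infty/C!$, because $0\le P_\pi f_\theta\le B$ and $\nu$ has mass $1/C!$. This proves the first claim.

A side $A$ receives fewer than $pN/2$ points only if $W_1\mathbf{1}[y\in A]>p/2$. By \eqref{eq:tail}, this has probability at most $e^{-p^2N/2}$. The second claim follows by a union bound over the at most $2^{C_b}$ possible sides or, conditionally on the partitions, over the $2K$ sides drawn.
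\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
Let $s=\sqrt{4d\log\Lambda+2\log(6/\delta)}$, so that $q(m,s/\sqrt m)\le\delta/3$. Apply Thm.~\ref{thm:main} with the following values.
\[
\begin{array}{c|cccc}
 & n & t_1 & t_2 & t_3\\ \hline
\text{(a)} & \lceil pN/2\rceil & s/\sqrt N & s/\sqrt K & s/\sqrt n\\
\text{(b)} & \lceil pN/2\rceil & B\tau_N/M & \tau_K & \tau_N\\
\text{(c)} & \lceil N/4\rceil & \tau_N & \tau_K & 2\tau_N
\end{array}
\]
In (b), both $Nt_1^2/2$ and $nt_3^2/2$ are at least $\alpha d\log(3RN)$. In (c), $q(n,2\tau_N)\le q_N$.
\end{proof}

\section{Proof for the Proposition}
\label{app:prop}

This section is not used in the proof of the bound.

\begin{proof}[Proof of Prop.~\ref{prop:need}]
Take a single hypothesis, two base classes, $\bs_n=0$ and $\cE=\cE'$. Let every partition use class 1 as base and class 2 as new. Since $B\le4$, the right side of \eqref{eq:explicit} tends to zero.

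\textbf{Case 1: $M$ varies.} Let $N$ be odd, let the two classes be equally likely, and take $r$ constant and $\bs_b\equiv(0,N)$. Then $p=\frac12$, the ranking loss is constant, and the cross-entropy on class 1 exceeds that on class 2 by $N$. With probability $\frac12-2^{-N}$, class 1 receives between $1$ and $(N-1)/2$ points. In that case $\Delta\ge\frac12$.

\textbf{Case 2: $p$ varies.} Let $\bs_b=0$, so that $c_\theta\equiv M=\log2$, and give class 2 probability $1/N$. Let $r=1$ on class 1, and let $r$ be $0$ or $1$ with equal probability on class 2. Then $f_\theta(z,z')=r(x')^2/4$ has mean $\frac18$. With probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$, class 2 receives exactly one point and that point has $r=0$. In that case $\Delta=\frac18$.
\end{proof}

\end{document}
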